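# The Price of Not Withholding: Continual Mean Estimation Under User-Level Pan-Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accurate algorithms for continual mean estimation under user-level differential privacy (DP) withhold samples: they keep a user's data in the clear until there is enough of it to truncate. We ask how long samples must be withheld. We require that the algorithm's memory, seen once together with all outputs, be user-level $\varepsilon$-DP except for the $w$ most recent samples. For $w=0$ we give an algorithm, valid for every sufficiently diverse arrival order, whose variance is asymptotically
$$\kappa=1+\frac{e^\varepsilon}{(e^\varepsilon-1)^2}$$
times that of the sample mean. This constant is optimal when $n$ users take turns contributing $M$ samples each and $n+w=o(M)$. For every $w$, with $\varepsilon\le1$ and $\tilde\Omega(1/\varepsilon)$ users taking turns, the optimal error at time $t$ is $\tilde\Theta\big(1/\sqrt t+1/(\varepsilon\sqrt{t+n^2+n\min\{w,t\}})\big)$.

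## 1 Introduction

A service that publishes a running average usually hears from the same users many times. George, Ramesh, Singh and Tyagi [GRST22] showed how to protect each user's whole record with error $\tilde O(1/\sqrt t+\sqrt{M_t}/(t\varepsilon))$, where $M_t$ is the largest number of samples from one user. Their algorithm withholds each user's samples in batches of doubling size. At a typical moment, a constant fraction of the stream can therefore sit unprotected in memory, where a breach or a subpoena would expose it. Item-level private counting needs no such store, because every sample can be added at once to a noisy counter. In this paper we determine how much accuracy is lost when withholding is limited or forbidden.

### 1.1 Problem formulation and some heuristics

At time $t$, user $u_t$ contributes a sample $x_t\in[0,1]$. The samples are i.i.d. with mean $\mu$ and variance $\sigma^2$. An adversary sees all published estimates and, at one unannounced time, the entire memory. We want this view to be user-level private, exempting only the $w$ samples that arrived just before the intrusion. The case $w=0$ is user-level *pan-privacy* [DNPRY10]. When $w$ is the length of the stream, we recover the setting of [GRST22].

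The following heuristic predicts the answer for $w=0$. Truncation gives weight $1$ to a new sample if its owner's past looks typical, and weight $0$ otherwise. But a private memory cannot tell which case holds, since its laws in the two cases agree to within a factor $e^\varepsilon$. At best it can supply a random weight $W$ with mean $1$ in the first case and mean $0$ in the second. The smallest possible value of $\mathbb EW^2$ in the first case is $\kappa$, attained by debiased randomized response. So we expect the variance to be multiplied by $\kappa$.

Two things stand between this heuristic and a theorem. An algorithm need not compute a weighted sum, or keep its users separate. Also, weights of mean zero do not make an atypical user harmless, because the fluctuations of that user's contribution can give the user away.

### 1.2 Summary of contributions

**Main result (informal).** *Suppose that $t/M_t=\tilde\Omega(\sqrt\kappa)$ and $t=\tilde\Omega(\kappa)$.*

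1. *Without any withholding, mean squared error $\kappa(\sigma^2+o(1))/t$ is achievable for every arrival order.*
2. *If $n$ users take turns contributing $M$ samples each and $n+w=o(M)$, no algorithm improves on the factor $\kappa$.*
3. *For the same order, every $w$ and every $\varepsilon\le 1$, the minimax root mean squared error is*
$$\tilde\Theta\bigg(\frac1{\sqrt t}+\frac1{\varepsilon\sqrt{t+n^2+n\min\{w,t\}}}\bigg).$$

Thus, when $n=o(M)$, withholding for $o(M)$ steps does not even improve the leading constant. At the other end, a privacy error of order $\sqrt M/(t\varepsilon)$ requires $w=\Omega(t)$ once $n$ and $M$ are large. The long withholding in [GRST22] is therefore necessary.

The algorithm rests on a small per-user *register* that produces the optimal weight while keeping the user's contribution bounded. The lower bound is a Cramér–Rao inequality that holds for every algorithm and every arrival order.

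### 1.3 Prior work

Levy et al. [LSA+21] obtained the $\sqrt M$ gain for a single release by truncating user averages, and [GRST22] extended it to continual release. Kalinin et al. [KNRL26] improve the continual bounds under approximate DP using matrix factorization. Their estimator that exploits concentration also withholds samples. Epasto, Lyu and Manurangsi [ELM26] show that capping user contributions can require a large memory. None of these works asks the memory to be private.

Pan-privacy is due to Dwork et al. [DNPRY10]. They and Mir et al. [MMNW11] study user-level counting statistics of worst-case streams. The closest ancestor of our register is the cropped-mean estimator of [DNPRY10], which redraws a biased bit whenever a randomly initialized counter wraps around. Pan-private statistical inference has been studied at the item level [AJM20, CU21], where one-dimensional means cost no more than in the central model. For our problem, the best pan-private guarantee we know from earlier techniques is the noisy counter's $\tilde O(1/\sqrt t+M_t/(t\varepsilon))$. It does not tend to zero for a fixed set of users.

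The rate $1/(\varepsilon\sqrt t)$ also arises under user-level *local* privacy [GDD22, KBY24]. There each user holds their own raw data, and $\Omega(1/\varepsilon^2)$ users are needed. Here nobody holds raw data, and $\tilde O(1/\varepsilon)$ users suffice.

Our lower bound combines a hybrid argument over time, as in [CU21], with a Fisher information bound in the spirit of [BCO20]. We take the idea of repeatedly shrinking a private confidence interval from [BDKU20].

### 1.4 Organization

Section 2 sets up the model. Section 3 develops the algorithm for $w=0$, and Section 4 treats general $w$. Section 5 gives the lower bound, and Section 6 lists what remains open. All proofs are in the appendices.

## 2 Preliminaries

### 2.1 Problem setup

The stream has length at most $T$. The arrival order $(u_t)$ is fixed and public, and our algorithms learn it online. We write $L=\lceil\log_2T\rceil$ and assume, increasing $T$ if necessary, that $L$ exceeds a sufficiently large absolute constant. Constants in $O(\cdot)$ are absolute, and tildes hide powers of $L$.

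An algorithm starts in a random state $\xi_0$. At time $t$ it draws a new state $\xi_t$ and an estimate $\hat\mu_t\in[0,1]$ from a distribution determined by $\xi_{t-1}$, $x_t$ and the public information. Everything it remembers, including old randomness, is part of the state. The size of the state is unrestricted.

### 2.2 Differential privacy with limited withholding

Two streams are *neighbors* if they have the same arrival order and differ only in the samples of one user. Two distributions are *$\varepsilon$-close* if the probabilities they give to any event are within a factor $e^\varepsilon$.

**Definition 2.1.** An algorithm is *$\varepsilon$-private with withholding time $w$* if, for every $t_0\in\{0,\dots,T\}$ and all neighbors that agree at the times in $(t_0-w,t_0]$, the two laws of $(\xi_{t_0},\hat\mu_1,\dots,\hat\mu_T)$ are $\varepsilon$-close.

Taking $t_0=0$ shows that the outputs alone are user-level $\varepsilon$-DP, whatever $w$ is. We use the standard fact that privacy parameters add under adaptive composition.

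The constant $\kappa=\kappa(\varepsilon)$ equals $1+1/(4\sinh^2(\varepsilon/2))$, and it satisfies $\varepsilon^{-2}\le\kappa\le1+\varepsilon^{-2}$. The next condition plays the role of the diversity condition in [GRST22]. We have not tried to optimize its exponent.

**Definition 2.2.** The stream is *diverse at time $t$* if $t\ge L^{22}\sqrt\kappa\,M_t$.

## 3 Algorithm

**A noisy counter.** We could start a counter at a random value, add every sample to it, and add noise again before publishing. This withholds nothing. However, one user can move the counter by $M_t$, so the privacy error is about $M_t/(t\varepsilon)$.

**A first attempt at random weights.** Suppose we have a rough estimate $c$ of $\mu$. Give each user a uniformly random point on a circle of circumference $\theta\gg\sqrt{M_t}$, and move it by $x-c$ when the user contributes $x$. The point stays uniform, so it reveals nothing. Also give the user a random weight of mean $1$, and redraw it with mean $0$ whenever the point passes the origin. Add the weighted increments to a noisy counter.

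A typical user keeps their first weight, and any user's expected contribution is $O(\theta)$. But a user who circles $M_t/\theta$ times contributes a random walk of variance about $M_t\theta$, which can far exceed $t$. We need successive weights to cancel each other, even though the memory must almost entirely forget the previous weight.

**The register.** Set
$$\varepsilon_0=\Big(1-\frac2L\Big)\varepsilon,\qquad p=\frac1{1+e^{\varepsilon_0}},\qquad \gamma=1-2p,\qquad \lambda=e^{\varepsilon_0}-e^{-\varepsilon_0},\qquad H=L^2 .$$
A register is a point $(\phi,Z,U)$ of the box $[0,1]\times[0,H]\times[0,1)$. Its *slope* and *readout* are
$$s(U)=\mathbf 1\{U<p\}-p,\qquad y=Z+U+s(U)\,\phi .$$
We use two operations, each of which preserves the uniform law of $(Z,U)$.

- $\mathsf{Rot}$ replaces $U$ by $U+s(U)$. This is a rotation of $[0,1)$.
- $\mathsf{Mix}$ redraws $(Z,U)$ uniformly among the pairs with the same sum $Z+U$.

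To *feed* a real number to the register, move $\phi$ continuously by that amount. Whenever $\phi$ exits through $1$, apply $\mathsf{Rot}$ and then $\mathsf{Mix}$, and continue from $\phi=0$. Whenever it exits through $0$, apply $\mathsf{Mix}$ and then $\mathsf{Rot}^{-1}$, and continue from $\phi=1$. We call these events *crossings*.

Crossings leave $y$ unchanged. The change in $y$ is therefore the sum of the inputs weighted by the current slope, and yet $y$ never leaves $[0,H+1]$.

A fresh register has the following density with respect to the uniform law on the box:
$$1+\lambda\,\mathbf 1\Big\{\frac1L<\phi<1-\frac1L\Big\}\,\alpha(Z)\,s(U),\qquad \alpha(z)=\max\Big\{0,\min\Big\{1,\frac{z-1}L,\frac{H-1-z}L\Big\}\Big\}. \tag{1}$$
Since $1+\lambda s(U)=e^{\pm\varepsilon_0}$, this tilts the slope as randomized response does. Since $\alpha$ varies slowly, the first crossing erases almost all of the tilt. Put $G=\gamma(1-2/L)(1-1/L-2/L^2)$.

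**Lemma 3.1.** *Feed a fixed sequence to a fresh register. Let $S$ be its sum, $S^*$ its largest absolute partial sum, and $V$ the total change in the readout.*

*(a) The laws of the register after any two input sequences are $(1-1/L)\varepsilon$-close.*

*(b) We always have $|V|\le H+1$ and $|\mathbb EV|\le2\gamma(H+1)$.*

*(c) If $S^*\le1/L$, then $\mathbb EV=GS$, $\;|V|\le3S^*$, and $\;\mathbb EV^2\le\kappa(\varepsilon_0)\gamma^2S^2+18(S^*)^2/L$.*

**One phase.** A *phase* processes $h$ consecutive samples. It receives a center $c$ and a radius $\rho$, with the intention that $|c-\mu|\le\rho$, and it returns an estimate and a new radius. Its parameters are
$$\tau=\Big\lfloor\frac{\gamma^2h}{L^{18}}\Big\rfloor,\qquad R=\Big\lceil\frac1\gamma\Big\rceil,\qquad \rho_*=\frac1{\sqrt{L\tau}},\qquad \theta=3L^2\tau\rho,\qquad \beta=\frac{L^7}\gamma .$$
Each user's samples in the phase are divided into consecutive *blocks* of $\tau$ samples, the last possibly shorter.

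> **Algorithm 1: A phase without withholding**
>
> 1. Initialize $A$ with logistic noise of scale $\beta$.
> 2. For each sample $x$, ignore it if its owner has already completed $R$ blocks. Otherwise:
>    - if $x$ starts a block, give its owner a fresh register;
>    - feed $(x-c)/\theta$ to the owner's register, and add the change in the readout to $A$;
>    - if $x$ completes the block, erase the register.
> 3. After $h$ steps, add fresh logistic noise of scale $\beta$ to $A$.
> 4. Return the estimate $c+\theta A/(Gh)$ and the radius $\max\{\rho/2,\rho_*\}$. Erase everything else.

An intruder finds at most one register per user. Erased registers are visible only through $A$, where their small means make them cheap to hide. We can therefore spend almost the whole privacy budget on *every* register. The blocks keep $\theta$ small, which is why $\tilde O(1/\varepsilon)$ users suffice for small $\varepsilon$.

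**The full algorithm.** A stream can become diverse after a long period in which it was not, and we cannot store samples in the meantime. We therefore restart at every power of two.

> **Algorithm 2: Continual estimation**
>
> 1. Divide each *epoch* $(2^i,2^{i+1}]$ into $L^2$ phases of length $h=\lfloor2^i/L^2\rfloor$, ignoring the leftover steps. Skip epochs in which the phase is undefined ($h=0$, or $\tau=0$ for Algorithm 1).
> 2. Start each epoch with $c=1/2$ and $\rho=1$. Give each later phase the preceding estimate, projected onto $[0,1]$, and the returned radius.
> 3. At time $t$, take the completed phases of the epochs with $2^i\ge t/L$, omitting the first $L$ phases of each epoch. Output the average of their estimates, weighted by phase length and projected onto $[0,1]$. If there are no such phases, output $1/2$.

**Theorem 3.2.** *For every $\varepsilon>0$, Algorithm 2 with the phases of Algorithm 1 is $\varepsilon$-private with withholding time $0$. At every time $t\ge L^{22}\kappa$ at which the stream is diverse,*
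$$\mathbb E(\hat\mu_t-\mu)^2\le\frac{\kappa\,\big(\sigma^2+O(1/L)\big)}t .$$

## 4 Extensions

When some withholding is allowed, we can also use the truncation method of [LSA+21, GRST22], emptying the buffers on a deadline. Divide time into *windows* of length $\bar w=\max\{w,1\}$. Let $n_{uj}$ be the number of samples of user $u$ in window $j$, counted up to time $t$, and put
$$\Gamma_t=\max_u\sum_j\sqrt{n_{uj}},\qquad b_u=\max_jn_{uj}.$$
A *piece* is the intersection of a window with a phase.

> **Algorithm 3: A phase with withholding**
>
> 1. Set $A=0$. During each piece, store every user's sum of $x-c$.
> 2. When the piece ends, project each sum onto $[-r,r]$, where $r=\nu\rho+2\sqrt{\nu L}$ and $\nu$ is its number of terms. Add the results to $A$ and erase the sums.
> 3. Let $\Delta$ be twice the largest total of the values $r$ used so far for one user. Whenever $\lceil\log_2\Delta\rceil$ takes a new value $\ell$, add Laplace noise of scale $2^{\ell+1}L^3/\varepsilon$ to $A$ in the same step.
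> 4. After $h$ steps, add fresh noise of the last scale used. Return the estimate $c+A/h$ and the radius $\min\{1,\,2\sqrt{L/h}+96L^4\Delta/(\varepsilon h)\}$.

**Theorem 4.1.** *Algorithm 2 with the phases of Algorithm 3 is $\varepsilon$-private with withholding time $w$. At every time $t$ at which the stream is diverse,*
$$\mathbb E(\hat\mu_t-\mu)^2\le\frac{\sigma^2+O(1/L)}t+O\Big(\frac{L^{11}\Gamma_t^2}{\varepsilon^2t^2}\Big).$$

With $\sigma^2$ replaced by $1/4$, the bounds in Theorems 3.2 and 4.1 depend only on public information. A single algorithm can thus run both procedures with budget $\varepsilon/2$ and follow whichever has the better guarantee at each time.

## 5 Lower bound

In this section the samples are $\mathrm{Ber}(\mu)$, and $v=\mu(1-\mu)$. The bounds hold even for algorithms that know the arrival order in advance and publish only one estimate.

**Theorem 5.1.** *Let an algorithm be $\varepsilon$-private with withholding time $w$. For every arrival order, every $t$ and every $\mu\in(0,1)$,*
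$$\Big|\frac{d}{d\mu}\mathbb E_\mu\hat\mu_t\Big|\le\sqrt{\frac{\operatorname{Var}_\mu\hat\mu_t}{\kappa v}}\;\Big(\sqrt t+2\sum_u\sqrt{b_u}\Big). \tag{2}$$

For example, an unbiased pan-private estimator based on $n$ users has variance at least $\kappa v/(\sqrt t+2n)^2$, in whatever order they arrive.

Now suppose that $n$ users have contributed $M$ samples each, so that $t=nM$. Let $\mathcal R$ be the infimum, over algorithms satisfying Definition 2.1, of $\sup_\mu\mathbb E(\hat\mu_t-\mu)^2$. We consider two orders.

- In the *round-robin* order the users take turns. Set $b=\min\{M,\lceil\bar w/n\rceil\}$.
- In the *contiguous* order each user's samples arrive consecutively. Set $b=\min\{M,\bar w\}$.

**Corollary 5.2.**

*(a) If $\varepsilon\le1$ and $n\ge L^{23}/\varepsilon$, then for both orders and every $w$,*
$$\mathcal R=\tilde\Theta\Big(\frac1t+\frac1{\varepsilon^2(t+n^2b)}\Big).$$
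*The lower bound loses no logarithmic factor.*

*(b) Fix $\varepsilon>0$, take the round-robin order, and let $t=T\to\infty$ with $n\ge L^{23}$. Then*
$$t\,\mathcal R\to\begin{cases}\kappa/4&\text{if }n+w=o(M),\\[2pt] 1/4&\text{if }n+w\ge L^{12}M.\end{cases}$$

The proof of Theorem 5.1 uses the Bernoulli model only through its score $(x-\mu)/v$. The exponential tilts of any nondegenerate distribution on $[0,1]$, parametrized by their mean, have a score of the same form with $v$ equal to the variance. Inequality (2) therefore holds for these families too, matching the factor $\kappa\sigma^2$ in Theorem 3.2.

## 6 Discussion

When there are many users, and many more samples per user, a private memory costs exactly one randomized response. It is applied to the bit that says whether a user should still be counted. Continual release and arbitrary arrival order add nothing to the leading term.

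We have not determined the limit of $t\mathcal R$ between the two ranges of Corollary 5.2(b). The power of $L$ in our diversity condition is too large for practical use, and we expect that it can be reduced considerably. In $d$ dimensions, we do not know whether one random weight can serve all coordinates, because the cancellation that keeps our readout bounded is one-dimensional.

## Appendix A. Useful inequalities

Call a sequence of $\nu$ samples *typical* if all partial sums of $x-\mu$ are at most $2\sqrt{\nu L}$ in absolute value. The maximal form of Hoeffding's inequality gives the following.

**Lemma A.1.** *A sequence of samples is typical except with probability at most $2e^{-8L}\le2T^{-8}$.*

Logistic noise $\zeta$ of scale $\beta$ has density $\operatorname{sech}^2(z/2\beta)/(4\beta)$. It has mean zero and variance $O(\beta^2)$, and $\Pr(|\zeta|>z)\le2e^{-z/\beta}$.

**Lemma A.2.** *For a constant $z$, the laws of $\zeta+z$ and $\zeta$ are $|z|/\beta$-close. If $V$ is independent of $\zeta$ and $|V|\le B$, the laws of $\zeta+V$ and $\zeta$ are $\big(|\mathbb EV|/\beta+B^2/(2\beta^2)\big)$-close.*

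*Proof.* The log-density $f$ satisfies $|f'|\le1/\beta$ and $-1/(2\beta^2)\le f''\le0$. This gives the first claim, and also
$$-f'(z)V-\frac{B^2}{4\beta^2}\le f(z-V)-f(z)\le-f'(z)V .$$
The density ratio at $z$ is $\mathbb E\,e^{f(z-V)-f(z)}$. Bound it from above by Hoeffding's lemma and from below by Jensen's inequality. ∎

Direct calculation gives
$$\gamma=\lambda p(1-p)=\tanh\frac{\varepsilon_0}2\le\min\Big\{\frac{\varepsilon_0}2,\,1-e^{-\varepsilon_0}\Big\},\qquad \kappa(\varepsilon_0)\gamma^2=p(1-p)+\gamma^2\ge\frac14. \tag{3}$$
The quantity $\varepsilon|\kappa'(\varepsilon)|/\kappa(\varepsilon)=\varepsilon\coth(\varepsilon/2)/(1+4\sinh^2(\varepsilon/2))$ is bounded on $(0,\infty)$. Hence
$$\kappa(\varepsilon_0)=(1+O(1/L))\,\kappa,\qquad \gamma^{-2}\le5\kappa. \tag{4}$$

## Appendix B. The register: Proof of Lemma 3.1

All densities are taken with respect to the uniform law. Under that law, $\mathbb Es=0$, $\mathbb E|s|=2p(1-p)$, $\mathbb Es^2=p(1-p)$ and $\mathbb Es^3=p(1-p)\gamma$. In particular, (1) is a probability density, and the initial value $\phi_0$ is uniform.

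**Privacy.** Fix the input and condition on $\phi_0$. This determines the sequence of crossings. If there are none, the density of $(Z,U)$ lies between $1$ and $1+\lambda s(U)$ at every point.

Otherwise, just before the first $\mathsf{Mix}$, the density is either $1$ or $1+\lambda\alpha(Z)\tilde s(U)$, where $\tilde s$ is $s$ or $s\circ\mathsf{Rot}^{-1}$. The operation $\mathsf{Mix}$ averages the density over each segment $Z+U=z$. A segment that meets $\{\alpha>0\}$ has $1<z<H$, so $U$ ranges over all of $[0,1)$ on it. Since $\tilde s$ has mean zero and $\alpha$ is $1/L$-Lipschitz, the average differs from $1$ by at most
$$\lambda\,\Big|\int_0^1\big(\alpha(z-u)-\alpha(z-\tfrac12)\big)\,\tilde s(u)\,du\Big|\le\frac{\lambda}{2L}\cdot2p(1-p)=\frac\gamma L .$$
Later operations only rearrange or average the density, so it stays in $[1-\gamma/L,\,1+\gamma/L]$.

The map from $\phi_0$ to the final $\phi$ is a rotation. By (3), the joint density after any input therefore lies in $[1-\gamma/L,\,e^{\varepsilon_0}]$ where $U<p$, and in $[e^{-\varepsilon_0},\,1+\gamma/L]$ where $U\ge p$. The log-ratio of two such densities is at most
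$$\varepsilon_0+2\gamma/L\le(1+1/L)\varepsilon_0\le(1-1/L)\varepsilon .$$
This proves (a).

The readout lies between $Z+U$ and $Z+\mathsf{Rot}(U)$, and hence in $[0,H+1]$. The initial law is within total variation distance $\lambda p(1-p)=\gamma$ of uniform, and feeding preserves the uniform law. So the mean readout is always within $\gamma(H+1)$ of its mean under the uniform law. This proves (b).

**Utility.** Let $S^*\le1/L$, and let $\bar\alpha=1-1/L-2/L^2$ be the average of $\alpha$ on $[0,H]$.

If $1/L<\phi_0<1-1/L$, there is no crossing and $V=s(U)S$. Given such a $\phi_0$, the slope has mean $\bar\alpha\gamma$ and second moment $p(1-p)+\bar\alpha\gamma^2\le\kappa(\varepsilon_0)\gamma^2$.

The remaining values of $\phi_0$ have probability $2/L$. Given one of them, $(Z,U)$ is uniform at all times. The mean readout is then constant, so $V$ has mean zero. Moreover, $\phi_0$ plus the running input can reach at most one integer, and the readout has the same value at every visit to it. Since $|s|\le1$, the readout changes by at most $S^*$ before the first visit and by at most $2S^*$ after the last. Thus $|V|\le3S^*$. Combining the two cases proves (c). ∎

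## Appendix C. Averaging the phases

Algorithm 2 has at most $L^3$ phases, and all radii are determined by the arrival order. Fix a time $t\ge L^4$. Call a phase *relevant* if it is complete at time $t$ and its epoch satisfies $2^i\ge t/L$. Relevant phases have $h\ge t/(2L^3)$.

**Lemma C.1.** *Suppose that no epoch with $2^i\ge t/L$ is skipped. Suppose also that every relevant phase satisfies the following, conditionally on the past, whenever $|c-\mu|\le\rho$.*

1. *Its projected estimate is within the returned radius of $\mu$, except with probability $O(T^{-7})$.*
2. *Its estimate has bias $O(T^{-7})$.*
3. *If it is not among the first $L$ phases of its epoch, its estimate has variance at most $Q/h$.*

*Then $\mathbb E(\hat\mu_t-\mu)^2\le(1+O(1/L))\,Q/t+O(T^{-6})$.*

*Proof.* Let $h_j$ be the lengths of the averaged phases. The average omits at most $2t/L$ steps before the first relevant epoch and at most $2t/L$ steps in initial phases. It also omits at most $L^3$ leftover steps and at most $t/L^2$ steps of an unfinished phase. Hence $\sum_jh_j\ge(1-O(1/L))\,t$.

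Let $e_j$ be the error of phase $j$ if its input satisfies $|c-\mu|\le\rho$, and let $e_j=0$ otherwise. Each epoch starts with a valid input. By property 1, all relevant inputs are valid except with probability $O(L^3T^{-7})$. On that event $|\hat\mu_t-\mu|\le|\sum_jh_je_j|/\sum_jh_j$, and elsewhere the error is at most $1$.

By properties 2 and 3, $e_j$ is a martingale difference of variance at most $Q/h_j$, plus a term of size $O(T^{-7})$. The weighted average therefore has $L^2$ norm at most $(Q/\sum_jh_j)^{1/2}+O(T^{-7})$. Squaring gives the claim. ∎

## Appendix D. No withholding: Proof of Theorem 3.2

**Privacy.** Fix neighbors that differ in user $u$, and a phase with its input $(c,\rho)$. Condition on the randomness of all other users' registers, which behave identically in the two runs.

First suppose that the intrusion falls inside this phase. Let $\omega$ be the register of $u$ at that moment, if there is one. Let $A'$ be the initial noise plus the contributions of $u$ so far. Let $A''$ be the final noise plus the later contributions of $u$. The internal state of the phase and its result are functions of $(\omega,A',A'')$.

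Condition also on the whole history of the block that is open at the intrusion. This block shifts each of $A'$ and $A''$ by at most $H+1\le2L^2$. The other blocks of $u$, at most $R\le2/\gamma$ in number, contribute independent variables that satisfy Lemma 3.1(b).

Closeness survives convolution, so Lemma A.2 lets us remove these contributions one at a time. It shows that the law of $(A',A'')$ is $\delta$-close to that of two independent logistic variables, where
$$\delta=\frac{4L^2}\beta+\frac2\gamma\Big(\frac{4\gamma L^2}\beta+\frac{2L^4}{\beta^2}\Big)\le\frac{13\gamma}{L^5}\le\frac{13\varepsilon}{2L^5}.$$
Averaging over histories, the same holds conditionally on $\omega$ alone.

By Lemma 3.1(a), the laws of $(\omega,A',A'')$ in the two runs are thus $\big((1-1/L)\varepsilon+2\delta\big)$-close. In a phase without an intrusion no register is seen, and the same argument gives $2\delta$. Only one phase contains the intrusion, so the total is at most
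$$(1-1/L)\,\varepsilon+2\delta L^3\le\varepsilon .$$

**Utility.** We verify the hypotheses of Lemma C.1. By (4) and the assumptions on $t$, every epoch with $2^i\ge t/L$ has
$$\tau\ge1,\qquad R\tau\ge\frac{\gamma t}{4L^{21}}\ge M_t .$$
So none of these epochs is skipped, and no sample in a relevant phase is ignored. We always have $1/T\le\rho_*\le\rho\le1$, and $\rho=\rho_*$ after the first $L$ phases of an epoch.

Assume $|c-\mu|\le\rho$. For a block $B$ of $\nu$ samples, let $S_B$ and $S_B^*$ be the sum and the largest absolute partial sum of $x-c$. Let $V_B$ be the change in its readout, and let $X_B=\theta V_B/(Gh)$ be its contribution to the estimate. The variables $X_B$ are independent.

Since $G\ge\gamma/2$, we have $\theta/(Gh)\le6\gamma\rho L^{-16}$, and so $|X_B|\le1$. Each of the two noise terms enters the estimate with scale
$$\frac{\beta\theta}{Gh}\le\frac{6L^9\tau\rho}{\gamma^2h}\le\frac{6\rho}{L^9}. \tag{5}$$

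*Bias.* Note that $\sqrt{\tau L}=L\tau\rho_*$. A typical block therefore has
$$S_B^*\le\nu\rho+2\sqrt{\nu L}\le3L\tau\rho=\theta/L .$$
By Lemma 3.1(c), the mean of $X_B$ given typical samples is $S_B/h$. By Lemma A.1, both $X_B$ and $X_B\mathbf 1\{B\text{ typical}\}$ have mean $\nu(\mu-c)/h+O(T^{-8})$. Summing over the blocks gives property 2.

*The radius shrinks.* By Lemma 3.1(c), $|X_B|\mathbf 1\{B\text{ typical}\}\le3(\nu\rho+2\sqrt{\nu L})/(Gh)$. Since $L\le L^2\tau\rho^2$, the squares of these bounds sum to
$$O\Big(\frac{\tau\rho^2+L}{\gamma^2h}\Big)=O\Big(\frac{\rho^2}{L^{16}}\Big).$$
By Hoeffding's inequality, $\sum_BX_B\mathbf 1\{B\text{ typical}\}$ is within $\rho/6$ of its mean except with probability $e^{-\Omega(L^{16})}$. By (5), the noise is at most $\rho/6$ except with probability $e^{-\Omega(L^9)}$. The bias is below $\rho/6$, and all blocks are typical except with probability $2T^{-7}$. Outside these events the error is at most $\rho/2$, which gives property 1.

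*Variance.* Let $\rho=\rho_*$, so that $\tau\rho^2=1/L$. Then $\mathbb ES_B^2\le\nu(\sigma^2+1/L)$. Doob's inequality gives $\mathbb E(S_B^*)^2\le8\nu\sigma^2+2\nu^2\rho^2\le4\nu$. By Lemma 3.1(c) and (4),
$$\sum_B\mathbb EX_B^2\le\frac{\kappa(\varepsilon_0)\gamma^2(\sigma^2+1/L)+72/L}{G^2h}+2T^{-7}=\frac{\kappa\,(\sigma^2+O(1/L))}h .$$
By (5), the noise has variance $O(L^{17}\tau/(\gamma^4h^2))=O(\kappa/(Lh))$. So property 3 holds with $Q=\kappa(\sigma^2+O(1/L))$, and Lemma C.1 completes the proof. ∎

## Appendix E. Limited withholding: Proof of Theorem 4.1

**Privacy.** Fix a phase and its input. The sums stored at time $t_0$ involve only samples from $(t_0-w,t_0]$, on which the neighbors agree.

The data added to $A$ up to time $t_0$ has sensitivity at most the current value of $\Delta$. The most recent noise term hides it at cost $\varepsilon/(2L^3)$. The data added later has sensitivity at most the final value of $\Delta$, and the final noise term hides it at the same cost. In a phase without an intrusion, the final noise term hides all the data. Composition over at most $L^3$ phases gives $\varepsilon$.

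**Utility.** Consider a relevant phase with $|c-\mu|\le\rho$. A sum of $\nu$ samples is changed by projection only if the samples are not typical, and then by at most $\nu$. This gives property 2 of Lemma C.1.

The noise scales sum to at most $12L^3\Delta/\varepsilon$, and each noise term exceeds $8L$ times its scale with probability at most $T^{-8}$. Applying Lemma A.1 to every stored sum and to the whole phase now gives property 1.

For property 3, note that $\Delta\le2M_t\rho+4\sqrt L\,\Gamma_t$. Diversity gives $M_t/(\varepsilon h)\le2L^{-19}$. Hence the returned radius is at most $\rho/2+O(a)$, where $a=\sqrt{L/h}+L^5\Gamma_t/(\varepsilon h)$. After $L$ phases we thus have $\rho=O(a)$.

The noise in the estimate then has standard deviation
$$O\Big(\frac{L^3\Delta}{\varepsilon h}\Big)=O\Big(\frac1{L^{15}\sqrt h}+\frac{L^4\Gamma_t}{\varepsilon h}\Big).$$
Projection does not increase variance, so the data contributes variance at most $\sigma^2/h$. Since $h\ge t/(2L^3)$, Lemma C.1 applies with $Q=\sigma^2+O(1/L)+O(L^{11}\Gamma_t^2/(\varepsilon^2t))$. ∎

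## Appendix F. The lower bound

### F.1 Proof of Theorem 5.1

Write $g=\hat\mu_t$ and $\chi^2=(e^\varepsilon-1)(1-e^{-\varepsilon})$, so that $1/\kappa=\chi^2/(1+\chi^2)$. Put $k=1/(1+\chi^2)$.

Suppose that a random variable $r\in[e^{-\varepsilon},e^\varepsilon]$ has mean $1$. Expanding $\mathbb E(e^\varepsilon-r)(r-e^{-\varepsilon})\ge0$ gives $\operatorname{Var}r\le\chi^2$. Therefore
$$\mathbb E(1-kr)^2\le(1-k)^2+k^2\chi^2=1/\kappa. \tag{6}$$

Let $Y_{uj}$ be the sum of $(x-\mu)/v$ over the samples of user $u$ in window $j$, up to time $t$. Then $\mathbb EY_{uj}^2=n_{uj}/v$ and
$$\frac d{d\mu}\mathbb Eg=\sum_{u,j}\mathbb E[gY_{uj}].$$
We split the total score into a part whose correlation with $g$ is limited by privacy of the output, and a part whose variance is limited by privacy of the state.

**Tilting one user.** Let $Y_{uj}^\pm\ge0$ be the positive and negative parts of $Y_{uj}$. Set $\psi_{uj}^\pm=Y_{uj}^\pm-\mathbb EY_{uj}^\pm$, so that $Y_{uj}=\psi_{uj}^+-\psi_{uj}^-$.

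For a user with $b_u\ge1$, let $c_u=\frac12\sqrt{b_u/v}$. Since $\mathbb EY_{uj}^\pm=\frac12\mathbb E|Y_{uj}|\le c_u$, the variable
$$q_{uj}^\pm=1+\psi_{uj}^\pm/c_u$$
is nonnegative and has mean $1$. It is thus the likelihood ratio of another distribution for the samples of $u$ in window $j$. Define
$$\Lambda_{uj}^\pm=\prod_{i<j,\ i\equiv j\ (\mathrm{mod}\ 2)}q_{ui}^\pm,\qquad r_{uj}^\pm=\mathbb E\big[\Lambda_{uj}^\pm\,\big|\,\xi_{(j-1)\bar w}\big].$$

**Using privacy of the state.** The variable $r_{uj}^\pm$ is the likelihood ratio of the state at the start of window $j$, when the data is tilted by $\Lambda_{uj}^\pm$. This tilt changes only samples of $u$, and none of them lies in window $j-1$. Averaging Definition 2.1 over the data gives $r_{uj}^\pm\in[e^{-\varepsilon},e^\varepsilon]$. So (6) applies to $r_{uj}^\pm$.

**Using privacy of the output.** Fix a user $u$, a sign, and the set $J$ of windows of one parity. Telescoping gives
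$$\prod_{j\in J}q_{uj}^\pm-1=\frac1{c_u}\sum_{j\in J}\Lambda_{uj}^\pm\psi_{uj}^\pm .$$
The product tilts only the samples of $u$. The likelihood ratio it induces on $g$ therefore has variance at most $\chi^2$. By Cauchy–Schwarz, the tilt changes the mean of $g$ by at most $\chi\sqrt{\operatorname{Var}g}$.

Given the state at the start of window $j$, the pair $(g,\psi_{uj}^\pm)$ is independent of the earlier samples. Hence $\mathbb E[g\Lambda_{uj}^\pm\psi_{uj}^\pm]=\mathbb E[g\,r_{uj}^\pm\psi_{uj}^\pm]$, and we obtain
$$\Big|\sum_{j\in J}\mathbb E[g\,r_{uj}^\pm\psi_{uj}^\pm]\Big|\le c_u\,\chi\sqrt{\operatorname{Var}g}. \tag{7}$$

**The remaining score.** Put
$$D_{uj}=Y_{uj}-k\big(r_{uj}^+\psi_{uj}^+-r_{uj}^-\psi_{uj}^-\big)=(1-kr_{uj}^+)\,\psi_{uj}^+-(1-kr_{uj}^-)\,\psi_{uj}^- .$$
Condition on everything before window $j$. The variables $D_{uj}$ for different $u$ are then independent and have mean zero. It follows that all the $D_{uj}$ are centered and pairwise orthogonal.

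Under the same conditioning, $D_{uj}$ is the centered version of $(1-kr_{uj}^+)Y_{uj}^+-(1-kr_{uj}^-)Y_{uj}^-$. Since $Y_{uj}^+Y_{uj}^-=0$, inequality (6) gives
$$\mathbb ED_{uj}^2\le\mathbb E(1-kr_{uj}^+)^2\;\mathbb E(Y_{uj}^+)^2+\mathbb E(1-kr_{uj}^-)^2\;\mathbb E(Y_{uj}^-)^2\le\frac{n_{uj}}{\kappa v}.$$
So $\sum_{u,j}D_{uj}$ has variance at most $t/(\kappa v)$.

Apply Cauchy–Schwarz to this sum, and apply (7) to both signs and both parities for each user. This yields
$$\Big|\frac d{d\mu}\mathbb Eg\Big|\le\sqrt{\operatorname{Var}g}\,\Big(\sqrt{\frac t{\kappa v}}+4k\chi\sum_uc_u\Big).$$
Since $k\chi\le\kappa^{-1/2}$, this proves (2). ∎

### F.2 Proof of Corollary 5.2

**Lower bounds.** We follow the usual proof of the van Trees inequality [GL95]. Let $0<a\le1/4$ and $f(\mu)=\mathbb E_\mu\hat\mu_t$. Both orders have $b_u\le b$. For $|\mu-\frac12|\le a$, Theorem 5.1 and the ordinary Cramér–Rao inequality give
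$$f'(\mu)^2\le I\operatorname{Var}_\mu\hat\mu_t,\qquad I=\frac{\min\{t,\ (\sqrt t+2n\sqrt b)^2/\kappa\}}{1/4-a^2}.$$
Take the prior density $P(\mu)=a^{-1}\cos^2\big(\pi(\mu-\frac12)/(2a)\big)$ on this interval. It satisfies $\int(P')^2/P=\pi^2/a^2$. Integration by parts and Cauchy–Schwarz give
$$1=\int Pf'+\int P'\,(f-\mu)\le\Big(I+\frac{\pi^2}{a^2}\Big)^{1/2}\Big(\int P\,\big[\operatorname{Var}_\mu\hat\mu_t+(f-\mu)^2\big]\Big)^{1/2}.$$
Hence $\mathcal R\ge1/(I+\pi^2/a^2)$.

For (a), take $a=1/4$ and use $\kappa\ge\varepsilon^{-2}$ and $n\varepsilon\ge1$.

For (b), take $a=t^{-1/4}$. This gives $\liminf t\mathcal R\ge1/4$ in all cases. If $n+w=o(M)$, then $n^2b\le n(n+\bar w)=o(t)$, and we get $\liminf t\mathcal R\ge\kappa/4$.

**Upper bounds.** In the round-robin order, a user appears in at most $\min\{M,\lceil t/\bar w\rceil\}\le4M/b$ windows. In the contiguous order, a user appears in at most $\lceil M/\bar w\rceil+1\le3M/b$ windows. In both cases Cauchy–Schwarz gives $\Gamma_t\le2M/\sqrt b$, that is, $\Gamma_t^2/t^2\le4/(n^2b)$.

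In (a), the stream is diverse, so Theorem 4.1 gives $\mathcal R=\tilde O(1/t+1/(\varepsilon^2n^2b))$. Theorem 3.2 gives $\mathcal R=\tilde O(1/(\varepsilon^2t))$ when $t\ge L^{22}\kappa$, and this bound is trivial for smaller $t$. The smaller of the two bounds is the claimed one.

In (b), Theorem 3.2 and $\sigma^2\le1/4$ give $\limsup t\mathcal R\le\kappa/4$. If $n+w\ge L^{12}M$, then $nb\ge L^{12}M/2$. Therefore $L^{11}\Gamma_t^2/t\le4L^{11}M/(nb)\to0$, and Theorem 4.1 gives $\limsup t\mathcal R\le1/4$. ∎
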